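# Look-Ahead Horizons That Do Not Grow with the Network: A Smoothed Analysis of Bilevel Programs with Congestion Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilevel program with equilibrium constraints can be bounded by a $T$-step Cournot game and a $T$-step monopoly model. The known rate at which these bounds close requires a strongly monotone lower level, which route choice games usually lack. We show that one random perturbation of the followers' costs can take the place of this requirement. We consider $n$ followers, each with boundedly many actions and bounded influence, on an arbitrary network with strongly monotone link costs. Their costs receive independent shocks with log-Lipschitz densities, such as logit shocks. For a leader with $m$ variables and a Lipschitz objective, both gaps per follower are $O(\log T/T+m\log n/n)$ with high probability. The constant does not depend on the size or topology of the network, and the leader may observe the shocks. The proof rests on a dimension-free error bound that involves no Hoffman constant. Examples show that the terms $1/T$ and $m/n$ in the trajectory estimate are necessary, as is a constant exponential in the inverse scale of the shocks.

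## 1 Introduction

A planner who sets tolls or capacities must anticipate the equilibrium of the travelers. The resulting problem is

$$
l^*=\min_{x\in X,\ y^*\in Y^*(x)} l(x,y^*),\qquad 
Y^*(x)=\{y^*\in Y:\langle F(x,y^*),y-y^*\rangle\ge0\ \ \forall y\in Y\}. \tag{1}
$$

Li et al. (2023) proposed to replace the equilibrium by $T$ steps of the followers' adjustment process. They obtained two single-level models that bound $l^*$ from above and below. The bounds close geometrically if $F(x,\cdot)$ is strongly monotone, the adjustment map is smooth and the reduced objective is strongly convex.

This theorem does not explain their main experiment, in which ten steps work well on a road network. When routes outnumber links, the Jacobian of the route costs is singular, and strong monotonicity fails. The classical substitute is a polyhedral error bound, whose constant can grow without limit with the network. We therefore ask: *must the leader look further ahead as the network grows?*

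We show that a fixed horizon suffices for a fixed accuracy per follower when the followers' tastes are random and the leader has few variables. Each follower draws a vector of cost shocks once, and the game is then played exactly. This differs from passing to a logit equilibrium, which adds entropy to the costs. Our shocks leave the Jacobian as singular as it was.

**Our contribution.** We assume strongly monotone link costs, a bound on the number of actions and on the influence of each follower, and independent shocks with log-Lipschitz densities (Assumptions 5.1 and 5.2).

1. We prove an $\ell_1$ error bound for the perturbed game whose constant is independent of the dimension and of the incidence matrix (Theorem 5.3).
2. We deduce that both optimality gaps are $O(\log T/T+m\log n/n)$ per follower, with high probability, for all Lipschitz objectives (Theorem 5.4). We need no potential function, uniqueness of equilibria, strict complementarity or convexity at the upper level. For Gaussian shocks, the bound holds in expectation with an extra factor $T^{o(1)}$ (Corollary 5.5).
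3. We show that each term of the trajectory estimate is needed, up to logarithms, and that the estimate can fail for bounded shocks (Proposition 6.1).

**Organization.** Section 2 introduces the models, Section 3 reviews earlier work, and Section 4 explains the idea. Section 5 states the results, Section 6 gives lower bounds, and Section 7 concludes. The main proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. The probability simplex on a set $J$ is $\Delta(J)$. We put $\tau(t)=t\log(e/t)$, which is increasing on $(0,1]$.

## 2 Background

### 2.1 Congestion Equilibria

Follower $i\in\{1,\dots,n\}$ has a set $J_i$ of actions, with $2\le|J_i|\le k$. The sets are disjoint, and $Y=\prod_i\Delta(J_i)$. A subscript $i$ denotes a follower's block, and a subscript $j$ denotes a single action. The leader chooses $x$ in a nonempty compact set $X\subseteq[-1,1]^m$, where $m\ge1$. Costs have the form

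$$
F(x,y)=f(x,y)+\xi,\qquad f(x,y)=\Lambda^\top u(\Lambda y)+f^0. \tag{2}
$$

Here $\xi$ is the shock, and $\Lambda$, $u$ and $f^0$ may all depend on $x$.

In a traffic model, a follower is a class of travelers, $\Lambda$ is a weighted link–route incidence matrix, and $u$ gives the link costs. Every convex quadratic program over $Y$ also has this form.

### 2.2 The Two Models

For a step size $r>0$, let $h(x,y)$ be the Euclidean projection of $y-rF(x,y)$ onto $Y$. Its fixed points are the elements of $Y^*(x)$. Write $h^{(T)}$ for its $T$-fold iterate in $y$, and put $l^{(T)}(x,y)=l(x,h^{(T)}(x,y))$. Both models below are due to Li et al. (2023).

**$T$-step monopoly model.** Minimize $l^{(T)}$ over $X\times Y$. We denote the value by $\hat l_T$.

**$T$-step Cournot game.** A pair $(\bar x,\bar y)$ is an *$\alpha$-equilibrium* if

$$
\bar y\in Y^*(\bar x),\qquad l^{(T)}(\bar x,\bar y)\le\min_{x\in X}l^{(T)}(x,\bar y)+\alpha .
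$$

The original definition is the case $\alpha=0$.

## 3 Challenges

The leader's objective depends on the followers' actions. A small equilibrium residual is useful only if it forces these actions to be close to an equilibrium.

### 3.1 Deterministic Analysis

For operators of the form (2), projection methods converge linearly without strong monotonicity (Bertsekas and Gafni, 1982; see also Luo and Tseng, 1992). The rates depend on polyhedral constants of the kind introduced by Hoffman (1952), which are not uniformly bounded.

Liu et al. (2021), Arbel and Mairal (2022) and Bolte et al. (2025) study unrolling when the lower level has several solutions. These analyses do not give a horizon uniform in the dimension. Li et al. (2023, Appendix B.4) show that with several solutions the Cournot gap need not vanish.

### 3.2 Random Perturbations

Almost every linear perturbation makes a convex problem nondegenerate (Drusvyatskiy and Lewis, 2010), but this statement is qualitative. Khanduri et al. (2025) use linear perturbations to smooth bilevel programs with a strongly convex lower level.

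The closest quantitative result is due to Anagnostides and Sandholm (2024). They perturb the payoff matrix of a zero-sum game and obtain an error bound polynomial in the dimension. In our setting the matrix is deterministic, and any polynomial loss would make the horizon grow with $n$.

Closeness of all near-optimal solutions to the optimum is known in probability as asymptotic essential uniqueness (Aldous, 2001). Chatterjee and Ray (2024) study a related notion of stability. Dario, Harel and Peled (2021) bound the effect of boundary conditions on spatial averages in disordered systems on low-dimensional lattices. We know of no earlier dimension-free error bound for (2) with an arbitrary matrix $\Lambda$.

## 4 Motivation

Suppose that every follower has two actions and $f_i(y)=y_i-\frac1n\sum_{i'}y_{i'}$. Let $z_i$ be the weight on the first action and $\bar z$ the mean of these weights. Put $\eta_i=(\xi_{i,2}-\xi_{i,1})/2$. With $r=1$, the process is

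$$
z_i\leftarrow\min\{1,\max\{0,\bar z+\eta_i\}\}. \tag{3}
$$

A common shift of all the $z_i$ changes no cost, so the game is degenerate. However, followers with large shocks sit at a vertex and resist the shift. They form a positive fraction of the population, and they pull $\bar z$ toward equilibrium at a rate independent of $n$.

On a general network, one would like to argue that an independent sample of such followers obstructs every widely spread degenerate direction. This works if the candidate directions span a space of small dimension that is fixed before the sample is drawn. But the equilibrium determines both the sample and the space. Pushing one follower to a vertex can release another and create new degenerate directions.

**A key observation.** The law of the set $P$ of unused actions contains a determinant, and this determinant can be expanded as a positive sum over subsets $Q\subseteq P$. We sample $Q$ from the expansion. Given $Q$, every follower is at a vertex with probability bounded below, whatever the others do. At the same time, the constraints in $Q$ already leave few nearly degenerate directions. Conditioning on $Q$ thus separates the space from the sample.

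The proof also uses several known devices. These are the change of variables from data to solution in smoothed analysis (Spielman and Teng, 2004), determinantal measures (Lyons, 2003), the finite-energy argument of percolation theory (Newman and Schulman, 1981), and offset complexity bounds (Liang, Rakhlin and Sridharan, 2015).

## 5 Main Results

**Assumption 5.1 (Costs).** There are $\mu\in(0,1]$ and $B,L\ge0$ such that the following hold for all $x,x'\in X$.

- (a) We have $\|\Lambda\|\le1$. The map $u$ is continuously differentiable near $\Lambda Y$. On $\Lambda Y$, it satisfies $\|\nabla u\|\le1$ and $\langle\nabla u\,v,v\rangle\ge\mu\|v\|^2$ for all $v$.
- (b) If $y,y'\in Y$ differ in a single block, then
$$
\sum_i\|f_i(x,y)-f_i(x,y')\|\le B,\qquad \|\nabla u(\Lambda y)-\nabla u(\Lambda y')\|_*\le B .
$$
- (c) For all $y\in Y$, $\|f(x,y)-f(x',y)\|_\infty\le L\|x-x'\|_\infty$.

The Jacobian $\nabla u$ need not be symmetric. Nothing is assumed about the rank or the small singular values of $\Lambda$.

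For example, suppose that the delay on link $a$ has slope in $[\mu s_a,s_a]$, and that the routes of each follower use at most $\ell$ links in total. Let $d_i$ be the demand of follower $i$. Set $\Lambda_{aj}=\sqrt{s_a}\,d_i$ when route $j\in J_i$ uses link $a$, and zero otherwise. Choose the unit of cost so that the column sums of $\Lambda^\top\Lambda$ are at most one. The demand-weighted route costs then satisfy (a) and (b) with $B=\max\{2,\ell\}$. Any number of followers may share a link, and the numbers $s_a$ may differ arbitrarily.

**Assumption 5.2 (Shocks).** The blocks $\xi_i$ are independent. The projection of $\xi_i$ onto the zero-sum subspace of $\mathbb R^{J_i}$ has a positive density $\rho_i$, and $\log\rho_i$ is $(1/\sigma)$-Lipschitz, where $\sigma\in(0,1]$.

Independent Laplace or logistic coordinates qualify. So do the Gumbel shocks of the logit model. At scale $\beta$, they give $\rho_i(s)\propto(\sum_je^{s_j/\beta})^{-|J_i|}$, so one can take $\sigma=\min\{1,\beta/k\}$.

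From now on the step size is $r=\mu$. Smaller steps are covered by decreasing $\mu$. The constants $C_0$ and $C_1$ depend only on $k$, $\mu$ and $B$. For $\delta\in(0,1)$, put

$$
\Xi=m\log\big(en(1+L)\big)+\log(1/\delta).
$$

### 5.1 Error Bound

**Theorem 5.3.** Under Assumptions 5.1 and 5.2, the following holds with probability at least $1-\delta$. For all $x\in X$, $y^*\in Y^*(x)$, $y\in Y$ and $t\in(0,1]$,

$$
\|y-y^*\|_1\le e^{C_0/\sigma}\left(\frac{\langle F(x,y),y-y^*\rangle}{t}+n\tau(t)+\Xi\right). \tag{4}
$$

*Proof.* See Appendices A.1–A.4. ∎

Optimizing over $t$ bounds the distance per follower by the square root of the residual per follower, up to a logarithm and the term $\Xi/n$. This is the estimate that strong monotonicity would give.

### 5.2 Optimality Gaps

Define the worst trajectory error by

$$
E_T=\frac1n\sup\left\{\|h^{(T)}(x,y)-y^*\|_1:\ x\in X,\ y\in Y,\ y^*\in Y^*(x)\right\}.
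$$

**Theorem 5.4.** Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$, for all $T\ge1$,

$$
E_T\le\varepsilon_T:=e^{C_1/\sigma}\left(\frac{\log(eT)}{T}+\frac{\Xi}{n}\right). \tag{5}
$$

On this event, the following hold for every continuous $l$ that satisfies $|l(x,y)-l(x,y')|\le\|y-y'\|_1/n$.

- (a) We have $0\le l^*-\hat l_T\le\varepsilon_T$. If $(\hat x,\hat y)$ solves the monopoly model, then $l(\hat x,y)\le l^*+\varepsilon_T$ for every $y\in Y^*(\hat x)$.
- (b) Every $\alpha$-equilibrium of the Cournot game satisfies $0\le l(\bar x,\bar y)-l^*\le\varepsilon_T+\alpha$. Every solution of (1) is an $\varepsilon_T$-equilibrium.

*Proof.* Appendix A.5 proves (5). It implies that

$$
|l^{(T)}(x,y)-l(x,y^*)|\le\varepsilon_T\qquad\text{for all }x\in X,\ y\in Y,\ y^*\in Y^*(x).
$$

Moreover, $l^{(T)}=l$ at equilibria. Hence $\hat l_T\le l^*\le l(\hat x,y)\le\hat l_T+\varepsilon_T$ for $y\in Y^*(\hat x)$, which gives (a).

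For (b), let $(x^*,y^*)$ solve (1). Then

$$
l^*\le l(\bar x,\bar y)\le l^{(T)}(x^*,\bar y)+\alpha\le l^*+\varepsilon_T+\alpha .
$$

Finally, $l^{(T)}(x,y^*)\ge\hat l_T\ge l^*-\varepsilon_T$ for every $x$. ∎

The condition on $l$ is the natural scaling for an average cost per follower. Fix $k,\mu,B,L,\sigma$ and suppose that $m=o(n/\log n)$. A horizon $T=O(\varepsilon^{-1}\log\varepsilon^{-1})$ then gives accuracy $\varepsilon$, with high probability, on every sufficiently large network.

**Corollary 5.5.** Suppose that Assumption 5.1 holds and that $\xi$ has independent $N(0,\beta^2)$ coordinates, where $\beta>0$. There is $C_2=C_2(k,\mu,B,\beta)$ such that, for all $T\ge1$,

$$
\mathbb E\,E_T\le e^{C_2\sqrt{\log(eT)}}\left(\frac1T+\frac{m\log(en(1+L))}{n}\right).
$$

Conclusions (a) and (b) of Theorem 5.4 hold with $E_T$ in place of $\varepsilon_T$.

*Proof.* See Appendix A.6. ∎

## 6 Examples

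We now examine which features of (5) are necessary. We use the notation of Section 4 and the objective $l=\bar z$. In (a)–(c) below, the $\eta_i$ are independent Laplace variables of scale $\beta=\sigma/\sqrt2$, so Assumption 5.2 holds.

**Proposition 6.1.** Each of the following occurs in games that satisfy Assumption 5.1 with $k=2$, $\mu=1$, $B=3$ and $L=2$.

- (a) For all $n$ and $T\ge1$, $\mathbb E(l^*-\hat l_T)\ge1/(12T)$.
- (b) For every $T\le\frac13e^{1/(3\sigma)}$, almost surely $\liminf_{n\to\infty}(l^*-\hat l_T)\ge1/8$.
- (c) For all $m\le n$ and all $T$, $\mathbb E\,E_T\ge m/n$.
- (d) If the $\eta_i$ are instead uniform on $[-1/8,1/8]$, then for every $T$, almost surely $\liminf_{n\to\infty}E_T\ge1/2$.

*Proof.* (a) Take $f=0$ and start from $z=0$. After $T$ steps, $z_i=\min\{1,T\max\{\eta_i,0\}\}$, while $z_i^*=\mathbf 1\{\eta_i>0\}$. Thus $z_i\le z_i^*$, and the difference is at least $1/2$ when $0<\eta_i<1/(2T)$. The expected gap is at least $\frac14(1-e^{-1/(2\beta T)})\ge1/(12T)$.

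(b) Take the game of Section 4, where $\Lambda$ is an orthogonal projection and $u$ is the identity. By (3), the mean $\bar z$ evolves under a $1$-Lipschitz map. By the law of large numbers, this map almost surely converges uniformly on $[0,1]$ to

$$
\phi(z)=z+\tfrac\beta2\big(e^{-z/\beta}-e^{-(1-z)/\beta}\big).
$$

The only fixed point of $\phi$ is $1/2$, so $l^*\to1/2$. On $[1/4,1/2]$ we have $0\le\phi(z)-z\le\frac\beta2e^{-1/(4\beta)}$. Hence $\phi^{(T)}(1/4)\le3/8$ whenever $T\le e^{1/(4\beta)}/(4\beta)$. This includes the stated range.

(c) Take $f_{i,1}=2x_i$ for $i\le m$, with all other components zero. The leader can make each follower $i\le m$ with $|\eta_i|\le1$ indifferent, and this event has probability above $1/2$. Each such follower adds $2$ to the $\ell_1$ diameter of $Y^*(x)$. All points of $Y^*(x)$ are fixed by $h$.

(d) In the game of Section 4, the update is $\bar z\leftarrow\bar z+\frac1n\sum_i\eta_i$ as long as $\bar z\in[1/8,7/8]$. For large $n$, trajectories with initial means $1/4$ and $3/4$ are still at $\ell_1$ distance at least $n$ after $T$ steps. ∎

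## 7 Conclusion

Under Assumptions 5.1 and 5.2, a leader with few variables needs a horizon that depends on the desired accuracy per follower, but not on the size or topology of the network. Random differences in taste supply the stability that strong monotonicity would otherwise provide.

The result has three limits. Its constant is exponential in $1/\sigma$, as Proposition 6.1(b) requires, so it does not predict numerical horizons on a particular network. It concerns global optimization over $x$, and says nothing about stationary points of either model. Finally, the slope condition covers quartic road delays when background traffic is a fixed fraction of each link's maximum load, but not when a link can be empty. We leave vanishing slopes and general monotone games open.

## Appendix A Proofs in Section 5

We often suppress $x$. Assumption 5.1(a) gives, for $y,y'\in Y$ and any vector $v$,

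$$
\langle F(y)-F(y'),y-y'\rangle\ge\mu\|\Lambda(y-y')\|^2,\qquad
|\langle F(y)-F(y'),v\rangle|\le\|\Lambda(y-y')\|\,\|\Lambda v\|. \tag{6}
$$

In A.1–A.3, we fix $x$ and assume that $\Lambda$ is injective. The equilibrium $y^*$ is then unique. No estimate will depend on the least singular value of $\Lambda$, and A.4 removes the assumption.

### A.1 The Law of the Equilibrium

Let $\mathbb T_i$ be the zero-sum subspace of $\mathbb R^{J_i}$. Put $\mathbb T=\bigoplus_i\mathbb T_i$, and let $\Pi$ be the orthogonal projection onto $\mathbb T$. The vector $\zeta=\Pi\xi$ has density $\rho=\prod_i\rho_i$. The operator $H=\Pi\Lambda^\top\Lambda$ on $\mathbb T$ satisfies $0\prec H\preceq I$.

Call a set $P$ of actions *admissible* if it contains no $J_i$ entirely. For such a set, let $A_P:\mathbb T\to\mathbb R^P$ be restriction to $P$. The matrix $A_PA_P^\top$ is block diagonal, with blocks $I-\mathbf 1\mathbf 1^\top/|J_i|$ of order less than $|J_i|$. Therefore

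$$
A_PA_P^\top\succeq I/k,\qquad M_P:=A_PH^{-1}A_P^\top\succeq I/k. \tag{7}
$$

Write $\det(D\,|\,E)$ for the determinant of the orthogonal compression of an operator $D$ to a subspace $E$. Empty determinants equal one. Set

$$
R_P(y)=\det\big(\nabla u(\Lambda y)\,\big|\,\Lambda\ker A_P\big)>0 .
$$

Now let $P=\{j:y_j^*=0\}$. For $j\in P\cap J_i$, define the multiplier $\nu_j=F_j(y^*)-\min_{j'\in J_i}F_{j'}(y^*)\ge0$. Then

$$
\zeta=A_P^\top\nu-\Pi f(y^*),\qquad \langle F(y^*),y-y^*\rangle=\sum_{j\in P}\nu_jy_j\quad(y\in Y). \tag{8}
$$

We equip a face of $\Delta(J_i)$ that has $s$ vertices with Lebesgue measure in $s-1$ of its coordinates. Its mass is $1/(s-1)!\le1$, and a vertex has mass one. Multipliers carry Lebesgue measure.

**Lemma A.1.** The density of $(P,y^*,\nu)$ is proportional to $\rho(\zeta)\,R_P(y^*)\det M_P$, with $\zeta$ given by (8).

*Proof.* Consider triples consisting of an admissible $P$, a point in the relative interior of the corresponding face, and $\nu\ge0$. By existence and uniqueness of the equilibrium, (8) maps these triples bijectively onto $\mathbb T$.

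Use the splitting $\mathbb T=\ker A_P\oplus\operatorname{range}A_P^\top$. The derivative of the map is block triangular. Its absolute determinant with respect to Euclidean volume is

$$
\det(\nabla f\,|\ker A_P)\,\det(A_PA_P^\top)^{1/2}.
$$

By (2) and Jacobi's identity for complementary minors,

$$
\det(\nabla f\,|\ker A_P)=R_P\det(H\,|\ker A_P)=R_P\,\frac{\det H\,\det M_P}{\det(A_PA_P^\top)} .
$$

If $s_i=|J_i\setminus P|$, then $\det(A_PA_P^\top)=\prod_is_i/|J_i|$. Euclidean volume on the face is $\prod_i\sqrt{s_i}$ times our reference measure. The factors $s_i$ cancel. ∎

Put $q=1/(2k)$ and $G_P=M_P-qI$. By (7), $G_P\succeq M_P/2\succ0$. Expansion in principal minors gives

$$
\det M_P=\sum_{Q\subseteq P}q^{|P|-|Q|}\det G_Q .
$$

Given the equilibrium, draw $Q\subseteq P$ with probability

$$
q^{|P|-|Q|}\det G_Q/\det M_P. \tag{9}
$$

The joint density of $(P,Q,y^*,\nu)$ is then proportional to

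$$
\mathbf 1\{Q\subseteq P\}\;q^{|P|-|Q|}\det G_Q\;\rho(\zeta)\,R_P(y^*). \tag{10}
$$

The factor $\det G_Q$ is constant once $Q$ is given. Let $\omega_i$ be the indicator that $y_i^*$ is a vertex, and put

$$
p=\Big(\frac{\mu\sigma}{4k^2}\Big)^k\exp\Big(-1-\frac B\sigma-\frac B\mu\Big).
$$

**Lemma A.2.**

- (a) Given $P$, $Q$, $y^*$ and all other multipliers, each $\nu_j$ has density at most $1/\sigma$.
- (b) Given $Q$, $\nu_Q$, and the actions and multipliers of all followers other than $i$, the probability that $\omega_i=1$ is at least $p$.

*Proof.* (a) By (10), the conditional density $g$ on $[0,\infty)$ has a $(1/\sigma)$-Lipschitz logarithm. Hence $1\ge\int_s^\infty g\ge\sigma g(s)$ for every $s\ge0$.

(b) For $Q\cap J_i\subseteq S\subsetneq J_i$, the conditional probability of $P\cap J_i=S$ is proportional to

$$
w(S)=q^{|S|}\int\rho(\zeta)R_P(y^*)\,dy_i^*\,d\nu_{S\setminus Q}.
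$$

Choose $S'$ with $S\subseteq S'\subset J_i$ and $|S'|=|J_i|-1$. Move $y_i^*$ to the vertex determined by $S'$. Keep the existing multipliers, and give the new ones any values in $[0,\sigma/k]$. We bound the resulting change in the integrand.

By (8) and Assumption 5.1(b), the changes in the blocks of $\zeta$ have norms summing to at most $B+\sigma$. So $\rho$ is multiplied by at least $e^{-1-B/\sigma}$.

Let $D$ be a compression of $\nabla u$, or of a convex combination of its values. Then $\|D^{-1}\|\le1/\mu$. Integrating $d\log\det D=\operatorname{tr}(D^{-1}dD)$ shows that changing $y^*$, with the subspace fixed, multiplies $R_P$ by at least $e^{-B/\mu}$.

Finally, the subspace $\Lambda\ker A_P$ loses at most $k$ dimensions. By Cramer's rule, removing a unit direction $v$ multiplies $\det D$ by

$$
\langle v,D^{-1}v\rangle\ge\mu\|D^{-1}v\|^2\ge\mu .
$$

The original face has mass at most one. Integration therefore gives

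$$
w(S')\ge(q\sigma/k)^k\mu^ke^{-1-B/\sigma-B/\mu}\,w(S)=2^kp\,w(S).
$$

There are at most $2^k$ sets $S$, so the vertices carry at least a fraction $p$ of the total weight. ∎

### A.2 Few Degenerate Directions Remain

Fix $t\in(0,1]$ and write $\tau=\tau(t)$. Define the following positive definite operator on $\mathbb T$, which depends only on $(Q,\nu_Q)$:

$$
K=\frac1t\Big(H+A_Q^\top\operatorname{diag}(\nu_j+t)_{j\in Q}\,A_Q\Big).
$$

**Lemma A.3.** $\mathbb E\det(I+K^{-1})\le\exp\big(6k^2n\tau/(p\sigma)\big)$.

*Proof.* Put

$$
\Theta=M_Q^{-1}A_QH^{-1},\qquad U=H^{-1}-H^{-1}A_Q^\top\Theta .
$$

Then $U\succeq0$, $UHU=U$ and $I=HU+A_Q^\top\Theta$.

*Step 1: averaging the multipliers.* For $v,c\in\mathbb T$, we have $\langle v,c\rangle=\langle HUv,c\rangle+\langle\Theta v,A_Qc\rangle$. By the Cauchy–Schwarz inequality,

$$
\langle v,c\rangle^2\le\Big(\langle v,Uv\rangle+\sum_{j\in Q}\frac{(\Theta v)_j^2}{\nu_j+t}\Big)\langle c,tKc\rangle .
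$$

It follows that

$$
K^{-1}\preceq tU+\Theta^\top\operatorname{diag}\Big(\frac t{\nu_j+t}\Big)\Theta .
$$

Also, (7) and $H\preceq I$ give

$$
\|\Theta v\|^2\le k\|v-HUv\|^2\le2k\big(\|v\|^2+\langle v,Uv\rangle\big).
$$

By Lemma A.2(a), the mean of $t/(\nu_j+t)$, given $Q$ and the other coordinates of $\nu_Q$, is at most

$$
\frac1\sigma\int_0^\sigma\frac{t\,ds}{s+t}\le\frac\tau\sigma .
$$

The function $\det(I+tU+\Theta^\top\operatorname{diag}(d)\Theta)$ is affine and nondecreasing in each $d_j\ge0$. We may therefore replace the random diagonal entries by $\tau/\sigma$ one at a time. With $s=3k\tau/\sigma$, we obtain

$$
\mathbb E[\det(I+K^{-1})\mid Q]\le\det\Big(I+tU+\frac{2k\tau}\sigma(I+U)\Big)\le(1+s)^{kn}\det(I+sU). \tag{11}
$$

*Step 2: passing to the unused actions.* Let $\Omega$ be the orthogonal projection onto $\bigoplus_{i:\omega_i=1}\mathbb T_i$. If $\omega_i=1$, the $i$th block of $A_P$ is square. Hence (7) gives $\Omega\preceq kA_P^\top A_P$.

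Expand $\det(I+(s/p)\Omega U\Omega)$ in principal minors, using an orthonormal basis adapted to the blocks. By Lemma A.2(b), given $Q$, any $d$ basis vectors all lie in the range of $\Omega$ with probability at least $p^d$. The principal minors of $U$ are nonnegative. Consequently,

$$
\det(I+sU)\le\mathbb E\Big[\det\Big(I+\frac spU^{1/2}\Omega U^{1/2}\Big)\,\Big|\,Q\Big]
\le\mathbb E\Big[\det\Big(I+\frac{ks}pA_PUA_P^\top\Big)\,\Big|\,Q\Big]. \tag{12}
$$

*Step 3: averaging $Q$.* Fix $P$ and $S\subseteq P$. The minor $\det(A_SUA_S^\top)$ vanishes if $S$ meets $Q$, because $A_QU=0$. Otherwise, $A_SUA_S^\top$ is the Schur complement of $M_Q$ in $M_{Q\cup S}$.

Schur complements are monotone in the semidefinite order, and $M_{Q\cup S}\preceq2G_{Q\cup S}$. So the minor is at most $2^{|S|}\det G_{Q\cup S}/\det G_Q$. By (9),

$$
\mathbb E[\det(A_SUA_S^\top)\mid P]\le2^{|S|}\sum_{Q\subseteq P\setminus S}\frac{q^{|P|-|Q|}\det G_{Q\cup S}}{\det M_P}\le(2q)^{|S|}=k^{-|S|}.
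$$

Summing over $S$ shows that the last determinant in (12) has mean at most $(1+s/p)^{kn}$. With (11), this gives the bound $\exp(2kns/p)$, as claimed. ∎

### A.3 The Error Bound for a Fixed Decision

Put $b=p/(8k)$ and $a=4b^2$, so that $2ka/b=p$. Let $\mathcal C=\{c\in\mathbb T:\|c\|_\infty\le1\}$, and define

$$
Z=\max_{c\in\mathcal C}\Big\{\sum_i\big(a-(a+b)\omega_i\big)\|c_i\|_\infty-\frac{b^2}2\langle c,(I+K)c\rangle\Big\}.
$$

**Lemma A.4.** $\mathbb E[e^Z\mid Q,\nu_Q]\le\det(I+K^{-1})^{1/2}$.

*Proof.* We first treat one follower. Let $\Psi$ be a bounded function on $\mathcal C$, and let $\omega\in\{0,1\}$ equal one with probability at least $p$. Let $v$ be uniform on $V=\{\pm e_j:j\in J_i\}$. We claim that

$$
\mathbb E\sup_{c\in\mathcal C}e^{\Psi(c)+(a-(a+b)\omega)\|c_i\|_\infty}\le\mathbb E\sup_{c\in\mathcal C}e^{\Psi(c)+b\langle v,c_i\rangle}. \tag{13}
$$

The function $\varphi(w)=\sup_ce^{\Psi(c)+\langle w,c_i\rangle}$ is convex. Let $\bar\varphi$ denote the right side of (13), and let $\varphi_1$ denote the supremum on the left when $\omega=1$.

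We have $\varphi_1\le\varphi(bv)$ for each $v\in V$. Since $|V|\le2k$, this implies $\varphi(bv)-\varphi_1\le2k(\bar\varphi-\varphi_1)$. Convexity and symmetry give $\varphi(0)\le\bar\varphi$. Writing $av$ as a convex combination of $0$ and $bv$, we get

$$
\max_{v\in V}\varphi(av)-\varphi_1\le(1+2ka/b)(\bar\varphi-\varphi_1)=(1+p)(\bar\varphi-\varphi_1).
$$

This maximum is the supremum on the left of (13) when $\omega=0$. The left side of (13) is thus at most $\varphi_1+(1-p)(1+p)(\bar\varphi-\varphi_1)\le\bar\varphi$. This proves the claim.

Now condition on $(Q,\nu_Q)$. Apply (13) for $i=n,n-1,\dots,1$, each time conditioning on $\omega_1,\dots,\omega_{i-1}$ and on the vectors already introduced. Lemma A.2(b) permits this. We obtain a vector $v$ with independent blocks, and we may enlarge $\mathcal C$ to $\mathbb T$:

$$
\mathbb E[e^Z\mid Q,\nu_Q]\le\mathbb E_v\exp\Big(\tfrac12\langle\Pi v,D\,\Pi v\rangle\Big),\qquad D=(I+K)^{-1}.
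$$

For every $w$, we have $\mathbb E e^{\langle w,v\rangle}\le e^{\|w\|^2/2}$. If $g$ is a standard Gaussian vector in $\mathbb T$, the right side above equals

$$
\mathbb E_g\mathbb E_ve^{\langle D^{1/2}g,v\rangle}\le\mathbb E_ge^{\langle g,Dg\rangle/2}=\det(I-D)^{-1/2}=\det(I+K^{-1})^{1/2}.\qquad∎
$$

**Proposition A.5.** Fix $x$, $t\in(0,1]$ and $\lambda>0$, and suppose that $\Lambda$ is injective. With probability at least $1-2e^{-\lambda}$, every $y\in Y$ satisfies

$$
\|y-y^*\|_1\le\frac{32k^3}{p^2}\left(\frac{\langle F(y),y-y^*\rangle}{\mu t}+\frac{8k^2n\tau}{p\sigma}+2\lambda\right).
$$

*Proof.* Let $N_t=|\{j\in P:\nu_j<t\}|$. Lemma A.2(a) gives

$$
\mathbb Ee^{N_t}\le\big(1+(e-1)t/\sigma\big)^{kn}\le e^{2knt/\sigma}.
$$

By Lemmas A.3 and A.4 and Markov's inequality, with probability at least $1-2e^{-\lambda}$,

$$
Z+N_t\le\frac{8k^2n\tau}{p\sigma}+2\lambda. \tag{14}
$$

Take $y\in Y$ and put $c=y-y^*\in\mathcal C$. Note that $c_j\in[0,1]$ for $j\in P$. Write

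$$
|c|=\sum_i\|c_i\|_\infty,\qquad\mathcal E=\|\Lambda c\|^2+\sum_{j\in P}\nu_jc_j .
$$

By (6) and (8), $\mathcal E\le\langle F(y),c\rangle/\mu$. If $\omega_i=1$, then $\|c_i\|_\infty=\sum_{j\in P\cap J_i}c_j$. Hence

$$
\sum_i\omega_i\|c_i\|_\infty\le\sum_{j\in P}c_j\le\mathcal E/t+N_t .
$$

We also have $\langle c,Kc\rangle\le\mathcal E/t+\|c\|^2$ and $\|c\|^2\le2|c|$. Substitute $c$ into the definition of $Z$. Since $a+b+b^2/2\le1$, we get

$$
Z\ge(a-2b^2)|c|-\mathcal E/t-N_t=2b^2|c|-\mathcal E/t-N_t .
$$

The result follows from (14) and $\|c\|_1\le k|c|$. ∎

### A.4 Proof of Theorem 5.3

We first show that an error bound survives small changes in the costs.

**Lemma A.6.** Let $F$ satisfy (6) and have an equilibrium $y^*$. Let $F'$ have an equilibrium $z$. Suppose that for all $y,y',y''\in Y$,

$$
|\langle F(y)-F'(y),y'-y''\rangle|\le\iota,\qquad
\|y-z\|_1\le\Gamma\big(\langle F'(y),y-z\rangle/t+\theta\big),
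$$

where $\Gamma,t>0$ and $\theta\ge0$. Then, for all $y\in Y$,

$$
\|y-y^*\|_1\le\frac{4\Gamma}\mu\left(\frac{\langle F(y),y-y^*\rangle+\iota}t+\theta\right).
$$

*Proof.* Put $W=\langle F(y),y-y^*\rangle$. By (6) and the two equilibrium conditions,

$$
\mu\|\Lambda(y-y^*)\|^2\le W,\qquad\mu\|\Lambda(y^*-z)\|^2\le\langle F(y^*)-F(z),y^*-z\rangle\le\iota .
$$

Since $\langle F(y^*),y^*-z\rangle\le0$, it follows that

$$
\langle F'(y),y-z\rangle\le\iota+W+\langle F(y)-F(y^*),y^*-z\rangle\le\iota+W+\frac{\sqrt{W\iota}}\mu\le\frac2\mu(W+\iota).
$$

Apply the assumed bound at $y$ and at $y^*$, and use the triangle inequality. ∎

Choose a set $X_0\subseteq X$ of at most $(1+4n^2L)^m$ points such that every $x\in X$ has some $x'\in X_0$ with $2nL\|x-x'\|_\infty\le1/n$. At each $x'\in X_0$, use the data of $x'$ to define

$$
F'(y)=(1-\epsilon)\Lambda^\top u(\Lambda y)+\epsilon y+f^0+\xi .
$$

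This has the form (2), with the injective matrix and the link costs

$$
\Lambda'=\begin{pmatrix}\sqrt{1-\epsilon}\,\Lambda\\ \sqrt\epsilon\,I\end{pmatrix},\qquad
u'(v,w)=\Big(\sqrt{1-\epsilon}\;u\big(v/\sqrt{1-\epsilon}\big),\ w\Big).
$$

These data satisfy Assumption 5.1(a) and (b), with $B+2$ in place of $B$. Take a deterministic $\epsilon>0$ small enough that the first hypothesis of Lemma A.6 holds with $\iota=2/n$ for every $F(x,\cdot)$ and its associated $F'$.

Apply Proposition A.5 to each $F'$ and each power of two $t\in[1/(2n),1]$. A union bound makes the total failure probability at most $\delta$ for some $\lambda=O(\Xi)$. Since $\iota/t\le4\le4\Xi$, Lemma A.6 gives (4) for these $t$, for all $x$ and for all $y^*\in Y^*(x)$. The constant is polynomial in $k$, $1/\mu$, $1/\sigma$ and $1/p$, so it is at most $e^{C_0/\sigma}$.

For other $t\in[1/n,1]$, round $t$ down to a power of two. For $t<1/n$, use the bound at $1/n$ and note that $n\tau(1/n)=\log(en)\le\Xi$. Each step costs a factor of at most two. ∎

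### A.5 Proof of the Trajectory Estimate in Theorem 5.4

Fix $x$ and $y^*\in Y^*(x)$. Write $y^s=h^{(s)}(x,y^0)$ and $W(y)=\langle F(y),y-y^*\rangle$. We need a last-iterate estimate that does not rely on a potential.

**Lemma A.7.** For $T\ge2$, $W(y^T)\le10\|y^0-y^*\|^2/(\mu^2T)$.

*Proof.* Put $c^s=y^s-y^*$, $d^s=y^{s+1}-y^s$, $V_s=\langle F(y^*),c^s\rangle\ge0$ and $D=\|c^0\|$. The projection satisfies

$$
\langle d^s+\mu F(y^s),z-y^{s+1}\rangle\ge0\qquad(z\in Y). \tag{15}
$$

Take $z=y^*$, then take $z=y^s$, and finally use nonexpansiveness of the projection. With (6), these give, respectively,

$$
\begin{aligned}
\|c^{s+1}\|^2&\le\|c^s\|^2-2\mu V_{s+1}-\mu^2\|\Lambda c^s\|^2,\\
\|d^s\|^2&\le\mu(V_s-V_{s+1})+\mu\|\Lambda c^s\|\,\|\Lambda d^s\|,\\
\|d^{s+1}\|^2&\le\|d^s\|^2-\mu^2\|\Lambda d^s\|^2 .
\end{aligned}
$$

The first inequality yields

$$
\|c^s\|\le D,\qquad\mu\sum_{s\ge1}V_s\le D^2/2,\qquad\sum_s\|\Lambda c^s\|^2\le D^2/\mu^2 .
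$$

Let $N=T-1$ and $S=\sum_{s=1}^Ns\|d^s\|^2$. Summation by parts in the third inequality gives $\mu^2\sum_{s=1}^Ns^2\|\Lambda d^s\|^2\le2S$. Multiply the second inequality by $s$, sum, and apply Cauchy–Schwarz:

$$
S\le\frac{D^2}2+\frac D\mu\sqrt{2S}\le\frac{D^2}2+\frac{D^2}{\mu^2}+\frac S2 .
$$

Thus $S\le3D^2/\mu^2$. Since $\|d^s\|$ is nonincreasing, $\|d^N\|\le\sqrt6D/(\mu N)$. Finally, (15) and (6) give

$$
W(y^T)\le(1+1/\mu)\|d^N\|D\le\frac{10D^2}{\mu^2T}.\qquad∎
$$

The next lemma is a restart argument.

**Lemma A.8.** Let $\Gamma\ge1$ and $\theta\ge0$. Suppose that $\|y-y^*\|_1\le\Gamma(W(y)/t+n\tau(t)+\theta)$ for all $y\in Y$ and $t\in[1/T,1]$. Then

$$
\|y^T-y^*\|_1\le\frac{240\,\Gamma^2}{\mu^2}\left(\frac{n\log(eT)}T+\theta\right).
$$

*Proof.* Put $\Delta_s=\|y^s-y^*\|_1$, $\kappa=120\Gamma/\mu^2$ and $\psi(s)=n\log(es)/s+\theta$. We show by induction that $\Delta_s\le2\Gamma\kappa\psi(s)$ for $1\le s\le T$. For $s<\kappa$, this follows from $\Delta_s\le2n$.

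For $s\ge\kappa$, apply Lemma A.7 from time $\lfloor s/2\rfloor$. Since $\|y-y^*\|^2\le\|y-y^*\|_1$ on $Y$, we get $W(y^s)\le20\Delta_{\lfloor s/2\rfloor}/(\mu^2s)$. The hypothesis with $t=\kappa/s$ then gives

$$
\Delta_s\le\Delta_{\lfloor s/2\rfloor}/6+\Gamma\kappa\psi(s).
$$

As $\psi(\lfloor s/2\rfloor)\le3\psi(s)$, the induction closes. ∎

Theorem 5.3 and Lemma A.8, with $\theta=\Xi$, prove (5). ∎

### A.6 Proof of Corollary 5.5

Fix $T$ and put $R=3\sqrt{\log(eT)}$. Define $\chi(z)=z^2/2$ for $z\le R$, and $\chi(z)=Rz-R^2/2$ for $z>R$. Let the $\zeta_i'$ be independent, with densities on $\mathbb T_i$ proportional to $e^{-\chi(\|s\|/\beta)}$. These shocks satisfy Assumption 5.2 with $\sigma=\min\{1,\beta/R\}$.

The projected Gaussian shock $\zeta_i$ and the shock $\zeta_i'$ have the same conditional law on the ball of radius $R\beta$. Couple them, independently over $i$, so that they agree whenever both lie in this ball. Integrating the two tails gives

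$$
\mathbb E\|\zeta_i-\zeta_i'\|=O_{k,\beta}\big(e^{-R^2/4}\big)=O_{k,\beta}(T^{-2}).
$$

The first hypothesis of Lemma A.6 holds for the two games with $\iota=\sqrt2\sum_i\|\zeta_i-\zeta_i'\|$.

Theorem 5.3 holds for every $\delta$. Hence there is a random $\lambda\ge0$ with $\mathbb E\lambda\le1$ such that the game with shocks $\zeta'$ satisfies (4) with $\Xi$ replaced by $m\log(en(1+L))+\lambda$. Apply Lemma A.6 for $t\ge1/T$, and then Lemma A.8. For the Gaussian game, this gives

$$
E_T\le e^{O(R)}\left(\frac{\log(eT)}T+\frac{m\log(en(1+L))+\lambda+T\iota}n\right),
$$

where the implied constant depends only on $k,\mu,B,\beta$. Take expectations and absorb $\log(eT)$ into the exponential.

The derivation of (a) and (b) in Theorem 5.4 used only $E_T\le\varepsilon_T$, so it applies with $E_T$ in place of $\varepsilon_T$. ∎
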